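\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Honest Oracle Inference for Time-varying\\[4pt] Combinations of Many Forecasts}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textit{Abstract:} Chen and Maung (2020) prove an oracle property for time-varying forecast combination, assuming twice differentiable weights and a nonrandom, undersmoothed bandwidth. We strengthen it. Our two-stage estimator selects the relevant forecasts and then matches, at a given date, an oracle that knows the true weights and picks the best linear combination of estimation windows. It also estimates its own error, bias included. With $T$ observations, $d\le T^{1/2}$ relevant forecasts and smoothness at least $s\in[1,2]$, the root mean squared error per weight is estimated to within $(T\sqrt d)^{-s/(2s+1)}$, apart from a vanishing relative error. The resulting confidence sets are uniformly valid at smoothness $s$. Once $d$ exceeds an explicit threshold, their radius attains the exact minimax constant at a higher smoothness, and we prove that the threshold is necessary. For validity under Lipschitz weights and optimality under twice differentiable weights, the condition is $d/T^{2/5}\to\infty$.

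\medskip
\noindent\textit{Key words:} Adaptive inference, Cross validation, Forecast combination, High dimension, Oracle property.

\section{Introduction}

Forecasts have been combined at least since Bates and Granger (1969), who already let the weights change over time. A forecaster who estimates changing weights must decide which forecasts to keep and how much history to use. A long window lowers the variance but adds a bias, and conventional standard errors do not measure that bias.

Chen and Maung (2020), henceforth CM, model the weights as smooth functions of time. Building on Li, Ke and Zhang (2015), they use a local linear Lasso followed by a group SCAD step. Their Theorems 2 and 3 state that this procedure selects the $d$ relevant forecasts and has the normal limit of an oracle that knows which they are. The weights must be twice differentiable. Their Assumption HD.3 requires $d^3h^2\to0$ and a nonrandom bandwidth $h\asymp(d^2T)^{-1/5}$, so that $d=o(T^{2/11})$. When $d$ diverges, this bandwidth undersmooths: the variance of each weight exceeds the optimal order $T^{-4/5}$ by a factor $d^{2/5}$. Their result on cross validation concerns fixed $d$ and a loss averaged over all dates.

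Related work also requires the bias to be negligible. Chen and He (2018) assume that it is dominated by the standard error, and Bodelet et al.\ (2026) obtain normal limits for a desparsified local Lasso by undersmoothing. The oracle property of Kolokolov and Yu (2026) has a fixed number of relevant regressors, as does the window selection rule of Inoue, Jin and Rossi (2017). In fixed dimension there is a basic obstacle. A confidence interval that is \emph{honest}, meaning uniformly valid over a smoothness class, cannot become much shorter when the function happens to be smoother (Low, 1997; Armstrong and Koles\'ar, 2018).

This paper shows that many relevant forecasts remove the obstacle for the weight vector and the combined forecast, and it finds how many are needed. There are four results. First, selection is consistent with Lipschitz weights, up to $T^{1/2}$ relevant forecasts, up to $\exp(T^{1/5})$ candidates and slightly more than four moments. Second, our estimator matches a stronger oracle than that of CM, and reports its own realized error. Third, the normal limit for the weights holds at a data-driven bandwidth that is asymptotically optimal for the date in question. Fourth, for $1\le s\le s'\le2$, a confidence set can be honest at smoothness $s$ and rate optimal at smoothness $s'$ if and only if
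\begin{equation}\label{thr}
d\big/T^{\gamma(s,s')}\to\infty,\qquad \gamma(s,s')=\frac{2(s'-s)}{s(2s'+1)} .
\end{equation}
Under \eqref{thr}, our set attains the exact minimax constant as well as the rate. For the weights considered by CM, $s=s'=2$ and the condition is simply $d\to\infty$.

The closest earlier ideas come from the theory of confidence balls. Estimating a realized loss in order to build such a ball is the approach of Li (1989), Beran and D\"umbgen (1998), Cai and Low (2006), and Robins and van der Vaart (2006), whose sample splitting we follow. Nickl and van de Geer (2013) treat sparse regression, and Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022) estimate the size of the bias across many parameters. Those papers concern a constant parameter or a loss integrated over the whole domain. Our target is the value of a moving parameter at one date, so the validation data are themselves biased for it. This produces the rate and the threshold above. We also borrow linear aggregation from Nemirovski (2000), the pooling of windows from Pesaran and Timmermann (2007), and an optimal kernel from Sacks and Ylvisaker (1978). The lower bounds adapt arguments of Pinsker (1980), Donoho (1994), and Ingster, Tsybakov and Verzelen (2010).

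Section 2 sets out the model. Sections 3 and 4 describe the estimator and its computation. Section 5 gives the oracle property, Section 6 proves optimality, and Section 7 concludes. All proofs are in the appendix.

\section{Nonparametric Forecast Combination}

Let $X_t\in\mathbb R^p$ collect the forecasts of $y_{t+1}$ made at date $t$, possibly with a constant. The model is
\[
y_{t+1}=X_t^\top\beta_t+\varepsilon_{t+1},\qquad \beta_t=\beta(t/T),\qquad t=1,\dots,T,
\]
where $\beta:[0,1]\to\mathbb R^p$ is nonrandom. The model may change with $T$. The relevant set $S_0=\{j:\beta_j\not\equiv0\}$ has $d$ elements, and a superscript $o$ denotes restriction to it. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. The positive constants $c$ and $C$ do not depend on $T$.

Fix a forecast origin $t_0\in[cT,T]$, and put $\tau=t_0/T$ and $M=E(X^o_{t_0}X_{t_0}^{o\top})$. The loss of a weight vector $b\in\mathbb R^d$ is
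\[
\ell(b)=d^{-1/2}\|b-\beta^o(\tau)\|_M .
\]
Thus $d\,\ell(b)^2$ is the excess mean squared error of the combined forecast that uses $b$ at $t_0$.

For $s\in[1,2]$, we say that \emph{condition} $\mathrm S(s,L)$ holds if there is a vector $\dot\beta$, equal to zero when $s=1$, such that
\begin{equation}\label{smooth}
\|\beta^o(u)-\beta^o(\tau)-(u-\tau)\dot\beta\|_M\le L\sqrt d\,(\tau-u)^s,\qquad 0\le u\le\tau .
\end{equation}
This restricts the weights only on average across forecasts. When $\|M\|$ is bounded, uniformly bounded second derivatives imply it with $s=2$. The user chooses $s$, the lowest smoothness to guard against. Neither $L$ nor the actual smoothness is known.

\section{High-Dimensional Forecast Combination}

\subsection{Selecting the forecasts}

Cut the dates before $T$ into consecutive stretches of length $n_1=\lceil T^{11/15}\rceil$, discarding any remainder, and let $\lambda=T^{-4/15}\log T$. On each stretch $I$ compute
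\begin{equation}\label{lasso}
\argmin_{b\in\mathbb R^p}\ \frac1{n_1}\sum_{t\in I}(y_{t+1}-X_t^\top b)^2+\lambda\sum_{j=1}^p\varsigma_j|b_j|,\qquad
\varsigma_j=\Big(1+\frac1{n_1}\sum_{t\in I}X_{tj}^4\Big)^{1/4}.
\end{equation}
Let $\tilde\beta_t$ be the coordinatewise median of the solutions on the $\lceil\log T\rceil$ odd-numbered stretches nearest to $t$. Select
\[
\hat S=\{j:\max_t|\tilde\beta_{tj}|>1/\log T\}.
\]
The loadings follow the idea of Belloni et al.\ (2012), and the median that of Minsker (2015). Both protect against heavy tails. In the second stage, $X_t$ is restricted to $\hat S$ and $d$ stands for $|\hat S|$.

\subsection{Estimating the weights and their error}

Put
\[
m=\big\lceil T(T\sqrt d)^{-1/(2s+1)}\big\rceil,\qquad \rho_T=(T\sqrt d)^{-s/(2s+1)},\qquad \delta_T=T^{-1/100},
\]
and $\chi_t=1(\|X_t\|^2\le d/\delta_T)$. With $J=\lceil\min(\sqrt d,\log^2T)\rceil$, the bandwidth grid is
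\[
\mathcal H=\{T^{-1/(2s+1)}e^{j/\sqrt J}:\ j=-J,\dots,J\}\cap(0,T^{-1/6}].
\]
For the window $W_h=\{t:5m<t_0-t\le Th\}$, consider
\begin{equation}\label{ls}
\min_{\alpha_0,\alpha_1}\ \sum_{t\in W_h}\pi_t\Big[y_{t+1}-X_t^\top\Big(\alpha_0+\alpha_1\frac{t_0-t}{Th}\Big)\Big]^2 .
\end{equation}
With kernel weights $\pi_t=k((t_0-t)/(Th))$, the solution for $\alpha_0$ is the one-sided local linear estimator $\hat\beta_h$. With $\pi_t=\chi_t$, we call the solution $(\alpha_0,\alpha_1)$ the \emph{rolling fit}. Let $\mathcal L$ be the linear span of the equal-weights vector and of these three vectors for all $h\in\mathcal H$. Its dimension is at most $C\sqrt d$.

Two recent blocks are reserved for validation:
\[
\mathcal V_1=\{t:m<t_0-t\le2m\},\qquad \mathcal V_2=\{t:3m<t_0-t\le4m\}.
\]
On each block, let $\kappa_t$ be the weights that evaluate a least squares line in $t$ at $t_0$. They satisfy $\sum\kappa_t=1$, $\sum\kappa_t(t-t_0)=0$ and $|\kappa_t|\le C/m$. Let $\hat M$ be the average of $\chi_tX_tX_t^\top$ over $W_{\delta_T}$. Our criterion is
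\begin{equation}\label{cv}
CV(b)=d^{-1}U_1(b)^\top\hat M^{-1}U_2(b),\qquad U_i(b)=\sum_{t\in\mathcal V_i}\kappa_tX_t(y_{t+1}-X_t^\top b).
\end{equation}
The two factors use separate data, so the error variance does not enter the mean of their product. The estimated loss is $\hat\ell(b)=\max\{CV(b),0\}^{1/2}$.

For a nonempty closed set $\mathcal B\subseteq\mathcal L$ and any sequence $\omega_T\to\infty$, define
\begin{equation}\label{est}
\hat\beta=\argmin_{b\in\mathcal B}CV(b),\qquad \hat r=(1+\delta_T^{1/2})\,\hat\ell(\hat\beta)+\omega_T\rho_T .
\end{equation}
The confidence set is $\mathcal C=\{b:\|b-\hat\beta\|_{\hat M}\le\sqrt d\,\hat r\}$. Taking $\mathcal B$ to be a set of estimators $\hat\beta_h$ selects a bandwidth. Taking $\mathcal B=\mathcal L$ in effect selects the shape of the kernel too.

\section{Computational Algorithm}

Step 1. Solve \eqref{lasso} on the odd-numbered stretches, take medians and form $\hat S$.

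\smallskip
Step 2. Solve \eqref{ls} for each $h\in\mathcal H$, and compute $\hat M$.

\smallskip
Step 3. Minimize \eqref{cv}. It is quadratic in $b$, so for $\mathcal B=\mathcal L$ this means solving $O(\log^2T)$ linear equations.

\smallskip
Step 4. Report $\hat\beta$ and $\hat r$.

\smallskip
Any vector left undefined by a singular matrix or a missing minimizer is set to zero. The second stage uses only data available at $t_0$. As in CM, selection uses the whole sample, so the full procedure runs in real time when $t_0=T$.

\section{Asymptotic Analysis with High Dimension}

We use the following conditions, for some $q>4$.

\medskip
\noindent\textbf{Assumption A.1 (Mixing):} The process $(\varepsilon_{t+1},X_t)$ is $\beta$-mixing with $\beta^*(l)\le Cl^{-\vartheta}$, where $\vartheta\ge5$ and $\vartheta(1-4/q)>1$.

\medskip
\noindent\textbf{Assumption A.2 (Moments):} $E|\varepsilon_{t+1}|^q\le C$. There are integers $\bar d$ with $\bar d/d\to\infty$ such that $E|v^\top X_t|^q\le C$ and $E(v^\top X_t)^2\ge c$ for all unit vectors $v$ with at most $\bar d$ nonzero entries.

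\medskip
\noindent\textbf{Assumption A.3 (Forecast error):} $E(\varepsilon_{t+1}\mid\mathcal I_t)=0$, where $\mathcal I_t=\sigma(X_u,\varepsilon_u:u\le t)$.

\medskip
\noindent\textbf{Assumption A.4 (Kernel):} $k$ is twice continuously differentiable on $[0,1]$, nonnegative and not identically zero.

\medskip
\noindent\textbf{Assumption HD.1 (Time-varying moments):} $E(X_t^oX_t^{o\top})=M(t/T)$ and $E(X_t^oX_t^{o\top}\varepsilon_{t+1}^2)=V(t/T)$. Both functions are $C$-Lipschitz in operator norm, and $V(u)\succeq cI$.

\medskip
\noindent\textbf{Assumption HD.2 (Weights):} $\|\beta(u)-\beta(v)\|\le C\sqrt d\,|u-v|$ for all $u,v\in[0,1]$.

\medskip
\noindent\textbf{Assumption HD.3 (Rates):} $1\le d\le T^{1/2}$, $\log p\le T^{1/5}$, and $\max_t|\beta_{tj}|\ge2/\log T$ for each $j\in S_0$.

\medskip
The mixing condition of CM implies A.1, with $q=4+\delta$ and $\vartheta=5(1+\delta)/\delta$ in their notation. Assumption A.2 is a population condition that replaces their sample restricted eigenvalue condition; the two are not nested. We do not need their requirement that the number of moments grow with $\log p/\log T$. Assumptions A.3 and HD.1 correspond to theirs, with bounds uniform in the dimension. Assumption A.4 asks for more smoothness than theirs but covers the usual kernels. We impose no second derivative on the weights, and allow weaker signals and larger $d$ and $p$.

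The results hold along every sequence of models that satisfies the assumptions with given constants and a given sequence $\bar d$. They are therefore uniform over such models.

\begin{theorem}\label{t:sel}
Under A.1--A.3, HD.2 and HD.3,
\[
\max_t\|\tilde\beta_t-\beta_t\|=O_p(\sqrt d\,\lambda)=o_p(1)\qquad\text{and}\qquad P(\hat S=S_0)\to1 .
\]
\end{theorem}

Any estimator refitted on $\hat S$ thus equals its known-support version with probability tending to one. We now compare with an oracle that also knows $\beta(\tau)$, and so attains the realized loss $\ell^*=\min_{b\in\mathcal B}\ell(b)$.

\begin{theorem}\label{t:main}
Suppose A.1--A.4, HD.1--HD.3 and $\mathrm S(s,L)$ hold.

\noindent(i) The loss is estimated uniformly over $\mathcal L$:
\[
\sup_{b\in\mathcal L}\frac{|\hat\ell(b)-\ell(b)|}{\delta_T\ell(b)+\rho_T}=O_p(1).
\]
(ii) $P\{\ell(\hat\beta)\le\hat r\}\to1$ and $P\{\beta^o(\tau)\in\mathcal C\}\to1$. Moreover,
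\[
\ell(\hat\beta)=\{1+o_p(1)\}\ell^*+O_p(\rho_T),\qquad \hat r=\{1+o_p(1)\}(\ell^*+\omega_T\rho_T).
\]
(iii) For $\alpha\in(0,1)$, the interval $X_{t_0}^{o\top}\hat\beta\pm\sqrt{d/\alpha}\,\hat r$ covers $E(y_{t_0+1}\mid\mathcal I_{t_0})$ with probability at least $1-\alpha-o(1)$. If $X^o_{t_0}$ is centered Gaussian and $\ell^*/\rho_T\to^p\infty$, then
\begin{equation}\label{pivot}
\frac{X_{t_0}^{o\top}\hat\beta-E(y_{t_0+1}\mid\mathcal I_{t_0})}{\sqrt d\,\hat\ell(\hat\beta)}\to^d N(0,1).
\end{equation}
\end{theorem}

The remainder $\rho_T$ is the usual nonparametric rate with $T$ replaced by $T\sqrt d$. It is negligible relative to $T^{-s/(2s+1)}$ as soon as $d\to\infty$. No bias term appears in \eqref{pivot}, because the denominator measures bias and noise together.

We next obtain a normal limit of the form given by CM, now at a selected bandwidth. Let $\mu_j=\int_0^1u^jk(u)\,du$, and define on $[0,1]$ the boundary kernel
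\[
K(u)=k(u)\frac{\mu_2-\mu_1u}{\mu_0\mu_2-\mu_1^2},\qquad \mu_K=\int u^2K<0,\qquad \nu_K=\int K^2 .
\]
Put $\bar\sigma^2=d^{-1}\Tr\{M^{-1}V(\tau)\}$ and $\Omega=\nu_KM^{-1}V(\tau)M^{-1}$. The asymptotic risk at $\tau$ is
\[
R(h)=\frac{\mu_K^2h^4}{4d}\|\beta^{o\prime\prime}(\tau)\|_M^2+\frac{\nu_K\bar\sigma^2}{Th},
\]
with minimizer $h_{opt}$. Let $w_t(h)$ be the weights of the scalar local linear smoother on $W_h$, and let $B_h=\sum_tw_t(h)\beta^o_t-\beta^o(\tau)$ be its bias.\footnote{The constants differ from those of CM because we do not reflect the data. Reflection about $t_0$ makes the fitted slope zero. It therefore gives the one-sided local constant estimator, whose bias is of order $h$ when $\beta'(\tau)\ne0$.}

\begin{theorem}\label{t:clt}
In addition to the conditions of Theorem \ref{t:main}, suppose \eqref{thr} holds with $s'=2$, and $d\log^2T=o(T^{2/5})$. Suppose $\|\beta''(\tau)\|\asymp\sqrt d$ and $\|\beta''(u)-\beta''(\tau)\|\le\sqrt d\,\varpi(|u-\tau|)$ for a fixed bounded function $\varpi$ with $\varpi(0+)=0$. Let $[c_1T^{-1/5},c_2T^{-1/5}]$, with $0<c_1<c_2$, contain $h_{opt}$. Let $\mathcal B$ consist of the $\hat\beta_h$ for the grid points in this interval, and write $\hat\beta=\hat\beta_{\hat h}$.

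\noindent(i) The ratios $\hat h/h_{opt}$, $\ell(\hat\beta)^2/R(h_{opt})$ and $\hat\ell(\hat\beta)^2/R(h_{opt})$ tend to one in probability.

\noindent(ii) For nonrandom matrices $A_T$ with a fixed number of rows and $A_TA_T^\top\to G$,
\[
\sqrt{T\hat h}\,A_T\Omega^{-1/2}\{\hat\beta-\beta^o(\tau)-B_{\hat h}\}\to^dN(0,G).
\]
Here $\|B_h-\frac12\mu_Kh^2\beta^{o\prime\prime}(\tau)\|=o(\sqrt d\,h^2)$ uniformly over the interval.

\noindent(iii) Suppose also that $\|\beta''(\tau)\|_\infty=o(\sqrt d)$, and that $v^\top X^o_{t_0}/\|v\|_M\to^dN(0,1)$ for every nonrandom sequence $v$ with $\|v\|_\infty=o(\|v\|)$. Then \eqref{pivot} holds.
\end{theorem}

Part (iii) replaces Gaussian forecasts by a central limit theorem across forecasts.

\section{Optimality}

For $s\in[1,2]$, define on $[0,\infty)$ the kernel of Sacks and Ylvisaker (1978),
\[
f_s(u)=\sign(a_s-b_su)\,\big(|a_s-b_su|-u^s\big)_+ .
\]
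For $s=1$, take $a_1=\sqrt2$ and $b_1=0$, so that $\int f_1=1$. For $s>1$, choose $(a_s,b_s)$ so that $\int f_s=1$ and $\int uf_s=0$. Such a pair exists, since these are the first-order conditions for minimizing the convex and coercive function $\frac12\int(|a-bu|-u^s)_+^2\,du-a$. The kernel $f_s$ is Lipschitz and has compact support. Put $e_s=\int u^s|f_s|$ and
\[
r_T(s,L)^2=a_s\,(e_sL^2)^{1/(2s+1)}\,(\bar\sigma^2/T)^{2s/(2s+1)} .
\]
For example, $r_T(1,L)^2=\frac13(6L\bar\sigma^2/T)^{2/3}$.

\begin{theorem}\label{t:eff}
In addition to the conditions of Theorem \ref{t:main}, suppose $\mathrm S(s',L')$ and \eqref{thr} hold for fixed $s'\in[s,2]$ and $L'>0$. Take $\mathcal B=\mathcal L$, and let $\omega_T$ diverge slowly enough that $\omega_T\rho_T=o(T^{-s'/(2s'+1)})$. Then
\[
\max\{\ell(\hat\beta),\hat r\}\le\{1+o_p(1)\}\,r_T(s',L').
\]
\end{theorem}

Such a sequence $\omega_T$ exists because \eqref{thr} is equivalent to $\rho_T=o(T^{-s'/(2s'+1)})$. The estimator $\hat\beta$ uses neither $s'$ nor $L'$.

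The lower bounds hold in a simple submodel $\mathcal G(s,L)$. In it $p=d\le T^{1/2}$, and the $X_t\sim N(0,I_d)$ and $\varepsilon_{t+1}\sim N(0,1)$ are all independent. The weights satisfy $\mathrm S(s,L)$, HD.2 with constant $L$, and $\beta(1/T)=\mathbf 1$, the vector of ones. Let $P_0$ be the member with $\beta\equiv\mathbf 1$. Below, $\check\beta$ and $\check r$ are arbitrary functions of the data available at $t_0$.

\begin{theorem}\label{t:low}
Let $s\in[1,2]$ and $L>0$.

\noindent(i) If $d\to\infty$, then for every $\eta\in(0,1)$,
\[
\inf_{\check\beta}\ \sup_{P\in\mathcal G(s,L)}P\{\ell(\check\beta)\ge(1-\eta)\,r_T(s,L)\}\to1 .
\]
(ii) For $\alpha\in(0,1/3)$ there is $c_\alpha>0$, not depending on $L$, with the following property. If $\liminf_T\inf_{P\in\mathcal G(s,L)}P\{\ell(\check\beta)\le\check r\}\ge1-\alpha$, then
\[
\liminf_TP_0\{\check r\ge c_\alpha L^{1/(2s+1)}\rho_T\}\ge1-3\alpha .
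\]
\end{theorem}

By part (i), the constant in Theorem \ref{t:eff} cannot be lowered, even by a nonlinear estimator that knows $S_0$, $s'$ and $L'$. By part (ii), the term of order $\rho_T$ in the radius cannot be removed.

\begin{corollary}\label{cor}
Let $1\le s\le s'\le2$ and $d\le T^{1/2}$. Condition \eqref{thr} is necessary and sufficient for the existence of $(\check\beta,\check r)$ such that, for every $L$,

\noindent(a) $P\{\ell(\check\beta)\le\check r\}\to1$ uniformly over $\mathcal G(s,L)$, and

\noindent(b) $\check r=O_p(T^{-s'/(2s'+1)})$ uniformly over $\mathcal G(s',L)$.
\end{corollary}

Take $s=1$ and $s'=2$. With bounded $d$, protection against Lipschitz weights forces a radius of order at least $T^{-1/3}$, even when the weights are constant. With $d/T^{2/5}\to\infty$, the same protection is asymptotically free: for twice differentiable weights the radius is at most the minimax error, of order $T^{-2/5}$.

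\section{Concluding Remarks}

When many forecasts are relevant, a short stretch of recent data measures the total error of a weight vector more accurately than the weights themselves can be estimated. This gives an oracle property without undersmoothing, and honest confidence sets whose radius has the exact minimax constant.

The bias-free statements concern the weight vector and the combined forecast. For one prespecified weight, the obstacle found by Low (1997) remains whatever the value of $d$. We have not treated $s<1$ or $d>T^{1/2}$, and A.2 excludes a strong common factor among the forecasts. The results are asymptotic and the tuning sequences were chosen to simplify the proofs, so finite-sample performance remains to be studied.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Armstrong, T.B., Koles\'ar, M., 2018. Optimal inference in a class of regression models. Econometrica 86.

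Armstrong, T.B., Koles\'ar, M., Plagborg-M{\o}ller, M., 2022. Robust empirical Bayes confidence intervals. Econometrica 90.

Bates, J.M., Granger, C.W.J., 1969. The combination of forecasts. Operational Research Quarterly 20.

Belloni, A., Chen, D., Chernozhukov, V., Hansen, C., 2012. Sparse models and methods for optimal instruments with an application to eminent domain. Econometrica 80.

Beran, R., D\"umbgen, L., 1998. Modulation of estimators and confidence sets. Annals of Statistics 26.

Bodelet, J., La Vecchia, D., Lederer, J., Ch\'en, O.Y., 2026. Local inference for high-dimensional time series. arXiv:2611.09676.

Cai, T.T., Low, M.G., 2006. Adaptive confidence balls. Annals of Statistics 34.

Chen, B., Maung, K., 2020. Time-varying forecast combination for high-dimensional data. arXiv:2010.10435.

Chen, X., He, Y., 2018. Inference of high-dimensional linear models with time-varying coefficients. Statistica Sinica 28.

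de la Pe\~na, V.H., Klass, M.J., Lai, T.L., 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability 32.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Annals of Statistics 22.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electronic Journal of Statistics 4.

Inoue, A., Jin, L., Rossi, B., 2017. Rolling window selection for out-of-sample forecasting with time-varying parameters. Journal of Econometrics 196.

Kolokolov, A., Yu, S., 2026. Realized regularized regressions. arXiv:2604.23023.

Lecu\'e, G., Mendelson, S., 2017. Sparse recovery under weak moment assumptions. Journal of the European Mathematical Society 19.

Li, D., Ke, Y., Zhang, W., 2015. Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. Annals of Statistics 43.

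Li, K.-C., 1989. Honest confidence regions for nonparametric regression. Annals of Statistics 17.

Low, M.G., 1997. On nonparametric confidence intervals. Annals of Statistics 25.

Minsker, S., 2015. Geometric median and robust estimation in Banach spaces. Bernoulli 21.

Nemirovski, A., 2000. Topics in non-parametric statistics. Lecture Notes in Mathematics 1738, Springer.

Nickl, R., van de Geer, S., 2013. Confidence sets in sparse regression. Annals of Statistics 41.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields 166.

Pesaran, M.H., Timmermann, A., 2007. Selection of estimation window in the presence of breaks. Journal of Econometrics 137.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Problems of Information Transmission 16.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

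Robins, J., van der Vaart, A., 2006. Adaptive nonparametric confidence sets. Annals of Statistics 34.

Sacks, J., Ylvisaker, D., 1978. Linear estimation for approximately linear models. Annals of Statistics 6.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12.

Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability 22.
\par}

\appendix
\section{Mathematical proofs}

We use three standard facts about mixing (Yu, 1994; Rio, 2017).
\begin{itemize}
\item \emph{Blocking.} If $Q$ successive blocks of dates are separated by gaps of at least $l$, their joint law is within $Q\beta^*(l)$ in total variation of the product of their laws.
\item \emph{Berbee's coupling.} Observations spaced $l$ apart can be coupled with independent variables having the same marginal laws, each differing from its original with probability at most $\beta^*(l)$.
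\item \emph{Davydov's inequality.} Functions of two observations $l$ apart, each with $L^{q/2}$ norm at most one, have covariance at most $C\beta^*(l)^{1-4/q}$ in absolute value.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{t:sel}.}

Fix a stretch $I$. All bounds in Steps 1--3 are uniform in $I$. Write $\hat\Sigma=n_1^{-1}\sum_IX_tX_t^\top$ and $|v|_\varsigma=\sum_j\varsigma_j|v_j|$.

\emph{Step 1: the design.} This step follows Lecu\'e and Mendelson (2017) and Oliveira (2016). Let $d_1=\min(\bar d,\lceil d\log T\rceil)$. By A.2 and the Paley--Zygmund inequality, there is $c_0>0$ with $P(|v^\top X_t|\ge c_0)\ge c_0$ for all $d_1$-sparse unit vectors $v$. The sets $\{x:|v^\top x|\ge c_0\}$ form a class of VC dimension $D\le Cd_1\log(2p)=o(n_1)$.

Split $I$ into residue classes modulo $l$. Apply Berbee's coupling and the VC inequality for independent observations to each class. The expected supremum, over these sets, of the difference between the empirical frequency and its mean is at most $\beta^*(l)+C\sqrt{lD/n_1}$. Let $l\to\infty$ slowly. With probability tending to one, $v^\top\hat\Sigma v\ge c\|v\|^2$ for all $d_1$-sparse $v$.

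For an arbitrary $v\ne0$, draw $j$ with probability $\varsigma_j|v_j|/|v|_\varsigma$ and form the vector whose only nonzero entry, in position $j$, is $\sign(v_j)|v|_\varsigma/\varsigma_j$. The average $Z$ of $d_1$ independent such vectors is $d_1$-sparse and has mean $v$. Since $\hat\Sigma_{jj}\le\varsigma_j^2$, taking expectations over $Z$ gives
\begin{equation}\label{re}
c\|v\|^2\le E_Z(Z^\top\hat\Sigma Z)\le v^\top\hat\Sigma v+|v|_\varsigma^2/d_1 .
\end{equation}

\emph{Step 2: the noise.} Let $\sigma_t^2=E(\varepsilon_{t+1}^2\mid\mathcal I_t)$, $N_j=\sum_IX_{tj}\varepsilon_{t+1}$ and $H_j=\sum_IX_{tj}^2(\varepsilon_{t+1}^2+\sigma_t^2)$. From $e^{x-x^2/2}\le1+x+x^2/2$ and A.3, we get $E\exp(aN_j-a^2H_j/2)\le1$ for all real $a$. Integrating over $a\sim N(0,1/n_1)$, as in de la Pe\~na, Klass and Lai (2004), gives
\[
E\Big[\Big(\frac{n_1}{n_1+H_j}\Big)^{1/2}\exp\Big\{\frac{N_j^2}{2(n_1+H_j)}\Big\}\Big]\le1 .
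\]
Also $EH_j\le Cn_1$. By Markov's inequality, except with probability $C/T$, both the integrand and $H_j/n_1$ are at most $pT$ for every $j$. On that event $N_j^2\le C(n_1+H_j)\log(pT)$. The Cauchy--Schwarz inequality gives $\max_jH_j/(n_1\varsigma_j^2)=O_p(1)$. Hence
\[
\max_j\frac{|N_j|}{n_1\varsigma_j}=O_p\big(\sqrt{\log(pT)/n_1}\big)=o_p(\lambda).
\]

\emph{Step 3: one stretch.} Let $\beta_I$ be the weight vector at the first date of $I$, and let $v$ be the solution of \eqref{lasso} minus $\beta_I$. By A.2 and HD.2, $E\{X_t^\top(\beta_t-\beta_I)\}^2\le Cd\lambda^2$ on $I$, and $E\sum_{S_0}\varsigma_j^2\le Cd$. Fix $\pi>0$ and compare the objective at the solution and at $\beta_I$. For large $T$, with probability at least $1-\pi$, \eqref{re} holds and
\[
\tfrac12v^\top\hat\Sigma v+\tfrac\lambda2|v|_\varsigma\le\frac2{n_1}\sum_I\{X_t^\top(\beta_t-\beta_I)\}^2+2\lambda|v_{S_0}|_\varsigma\le C_\pi(d\lambda^2+\sqrt d\,\lambda\|v\|).
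\]
If $\|v\|\ge\sqrt d\,\lambda$, this gives $|v|_\varsigma\le C_\pi\sqrt d\|v\|$. Since $d_1/d\to\infty$, \eqref{re} then gives $v^\top\hat\Sigma v\ge c\|v\|^2/2$. In either case $\|v\|\le C_\pi\sqrt d\,\lambda$. Call the stretch good if this bound holds.

\emph{Step 4: the median.} Let $Q=\lceil\log T\rceil$ and choose $\pi$ with $2\pi^{1/4}=e^{-1}$. By blocking, the odd-numbered stretches may be treated as independent. A group of $Q$ of them has at least $Q/4$ bad members with probability at most $2^Q\pi^{Q/4}\le1/T$. There are at most $T^{4/15}$ groups, so with probability tending to one this happens in none.

Each good solution in the group for date $t$ is within $C\sqrt d(\lambda+Qn_1/T)\le C\sqrt d\,\lambda$ of $\beta_t$. In each coordinate, at least $Q/4$ good solutions are as far from the truth as the median is. Summing over coordinates gives $\|\tilde\beta_t-\beta_t\|^2\le Cd\lambda^2$. Finally, $\sqrt d\,\lambda\le T^{-1/60}\log T=o(1/\log T)$, so HD.3 gives $\hat S=S_0$. \qed

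\medskip
By Theorem \ref{t:sel}, it suffices from now on to study the second stage run on the nonrandom set $S_0$. We drop the superscript $o$. The eigenvalues of $M$ and $V(\tau)$ lie in $[c,C]$. Three lemmas are needed.

\begin{lemma}\label{l:var}
For a set $F$ of dates and nonrandom $a_t,b_t\in\mathbb R^d$ of norm at most one, the sums over $F$ of $a_t^\top X_tX_t^\top b_t$, of $\chi_ta_t^\top X_tX_t^\top b_t$ and of $a_t^\top X_t\varepsilon_{t+1}$ have variance at most $C|F|$.
\end{lemma}

\begin{proof}
The summands are bounded in $L^{q/2}$. Apply Davydov's inequality and $\vartheta(1-4/q)>1$.
\end{proof}

\begin{lemma}\label{l:gram}
Let $F$ consist of $n\ge cT^{2/3}$ consecutive dates within $T\delta_T$ of $t_0$, and let $c_t$ be bounded and nonrandom. Then $\|E(\chi_tX_tX_t^\top)-M\|\le C\delta_T$ on $F$, and
\[
\Big\|n^{-1}\sum_Fc_t(\chi_tX_tX_t^\top-M)\Big\|=O_p(\delta_T).
\]
\end{lemma}

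\begin{proof}
For unit $v$, A.2 gives $E\{(v^\top X_t)^2\|X_t\|^2\}\le Cd$. Hence $E\{(1-\chi_t)(v^\top X_t)^2\}\le C\delta_T$. With HD.1, this proves the first claim.

Cut $F$ into blocks of length $l=\lceil n^{1/5}\rceil$. The odd blocks may be treated as independent at a cost $Cnl^{-6}\to0$, and likewise the even blocks. A centered block sum $Z_a$ of the matrices $c_t\chi_tX_tX_t^\top$ has $\|Z_a\|\le Cld/\delta_T$ and $\|EZ_a^2\|\le Cl^2d$. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $d\times d$ matrices with $\|Z_a\|\le b$ and $\|\sum EZ_a^2\|\le\sigma^2$ satisfy
\[
P\Big(\Big\|\sum Z_a\Big\|\ge x\Big)\le2d\exp\{-x^2/(2\sigma^2+2bx/3)\}.
\]
So the centered average is $O_p\{(ld\log T/n)^{1/2}+ld\log T/(n\delta_T)\}$. This is $o_p(\delta_T)$ because $ld/n\le CT^{-1/30}$.
\end{proof}

\begin{lemma}\label{l:quad}
Let nonrandom weights $w_t$ be supported on $n\ge cT^{2/3}$ consecutive dates within $T\delta_T$ of $t_0$, with $\sum w_t=1$ and $|w_t|\le C/n$. Put $\xi=M^{-1}\sum w_tX_t\varepsilon_{t+1}$.

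\noindent(i) If $B$ is nonrandom and $\|B\|^2\le Cd/n$, then for every $\eta>0$ and large $T$,
\[
P\Big(\Big|\|B+\xi\|_M^2-\|B\|_M^2-d\bar\sigma^2\sum w_t^2\Big|>\eta\frac dn\Big)\le C_\eta(d^{-1}+T^{-c}).
\]
(ii) For nonrandom unit $v$, $v^\top\xi$ has $L^{q/2}$ norm at most $Cn^{-1/2}$. Divided by $\{v^\top M^{-1}V(\tau)M^{-1}v\sum w_t^2\}^{1/2}$, it converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
By A.3 and the inequalities of Burkholder and Minkowski, the contribution of any $l$ dates to $v^\top\xi$ has $L^{q/2}$ norm at most $C\sqrt l/n$. Alternate blocks of length $\lceil n^{3/4}\rceil$ with gaps of length $\lceil n^{1/2}\rceil$. The gaps contribute a vector with covariance at most $Cn^{-5/4}I$. Its norm is below $n^{-1/16}\sqrt{d/n}$ except with probability $Cn^{-1/8}$.

The $O(n^{1/4})$ block sums $\xi_a$ may be treated as independent at a cost $O(n^{-2})$. Each has covariance at most $Cn^{-5/4}I$. Therefore $\sum_{a\ne a'}\xi_a^\top M\xi_{a'}$ and $B^\top M\sum\xi_a$ are centered with variance at most $Cd/n^2$. Chebyshev's inequality for these terms accounts for $C_\eta/d$.

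Let $\theta=\min(2,q/4)>1$. Each $\|\xi_a\|_M^2$ has $L^\theta$ norm at most $Cdn^{-5/4}$. The von Bahr--Esseen inequality, $E|\sum Z_a|^\theta\le2\sum E|Z_a|^\theta$ for independent centered variables, gives
\[
E\Big|\sum_a\big(\|\xi_a\|_M^2-E\|\xi_a\|_M^2\big)\Big|^\theta\le C(d/n)^\theta n^{(1-\theta)/4}.
\]
By A.3 and HD.1, $\sum_aE\|\xi_a\|_M^2=d\bar\sigma^2\sum w_t^2+o(d/n)$. This proves (i).

For (ii), note that $\sum w_t^2\ge1/n$, so the gaps are negligible. The Lyapunov ratio of order $q/2$ for the $v^\top\xi_a$ is $O(n^{1/4-q/16})\to0$, and HD.1 identifies the variance.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:main}.}

Put $g=m/T$ and $\varrho=\sqrt d\,\rho_T$. From $1\le s\le2$ and $d\le T^{1/2}$,
\begin{equation}\label{orders}
m\ge T^{7/12},\quad \sqrt{d/m}+g\le C\delta_T,\quad dg^2\le C,\quad \sqrt d/m\le\varrho^2,\quad \sqrt d\,g^s\le C\varrho .
\end{equation}
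By blocking, we may treat as independent the data with $t_0-t>5m$, the two validation blocks, and $X_{t_0}$. Condition on the first group. Then $\mathcal L$ and $\hat M$ are fixed. By Lemma \ref{l:gram}, outside an event of arbitrarily small probability, $\|\hat M-M\|\le C\delta_T$.

Let the columns of $\Phi$ be an orthonormal basis of the span of $\mathcal L$ and $\beta(\tau)$. Their number is $D\le C\sqrt d$. For $b\in\mathcal L$, write $\Delta=\beta(\tau)-b=\Phi z$, so that $\|z\|=\|\Delta\|$. Then $U_i(b)=G_i\Delta+N_i$, where
\[
G_i=\sum_{\mathcal V_i}\kappa_tX_tX_t^\top,\qquad N_i=\sum_{\mathcal V_i}\kappa_tX_t\big[\varepsilon_{t+1}+X_t^\top\{\beta_t-\beta(\tau)\}\big].
\]

\emph{Means.} By HD.1, $\|EG_i-M\|\le Cg$. By HD.1 and HD.2, $EN_i$ is within $C\sqrt d\,g^2$ of $M\sum\kappa_t\{\beta_t-\beta(\tau)\}$. The weights $\kappa_t$ remove the linear term in \eqref{smooth}, so $\|EN_i\|\le C\sqrt d\,g^s$. Thus $\bar U_i=EU_i(b)$ satisfies $\|\bar U_i-M\Delta\|\le C(\delta_T\|\Delta\|+\varrho)$, and
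\begin{equation}\label{mean}
\big|\bar U_1^\top\hat M^{-1}\bar U_2-\|\Delta\|_M^2\big|\le C(\|\Delta\|+\varrho)(\delta_T\|\Delta\|+\varrho).
\end{equation}

\emph{Fluctuations.} Write $U_i(b)-\bar U_i=\Xi_iz+\zeta_i$, with $\Xi_i=(G_i-EG_i)\Phi$ and $\zeta_i=N_i-EN_i$. By Lemma \ref{l:var} and $dg^2\le C$, the vector $\zeta_i$ and every column of $\Xi_i$ have covariance at most $CI/m$.

As $b$ varies, $\bar U_1$ and $\bar U_2$ stay in a fixed subspace of dimension at most $2D+2$. Let $\Pi$ be the projection onto it. Independent centered vectors $\zeta,\zeta'$ with covariance at most $CI/m$ satisfy
\[
E(\zeta^\top\hat M^{-1}\zeta')^2\le Cd/m^2,\qquad E\|\Pi\hat M^{-1}\zeta\|^2\le CD/m\le C\sqrt d/m .
\]
Apply these bounds column by column, and bound operator norms by Frobenius norms. With $x=(\sqrt d/m)^{1/2}(1+\sqrt D\|z\|)$, we obtain, simultaneously for all $z$,
\[
|(\Xi_1z+\zeta_1)^\top\hat M^{-1}(\Xi_2z+\zeta_2)|\le O_p(1)\,x^2,\qquad
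\|\Pi\hat M^{-1}(\Xi_iz+\zeta_i)\|\le O_p(1)\,x .
\]
By \eqref{orders}, $x\le C(\varrho+\delta_T\|\Delta\|)$. The second bound controls the two cross terms of $U_1^\top\hat M^{-1}U_2$, since $\bar U_i=\Pi\bar U_i$ and $\|\bar U_i\|\le C(\|\Delta\|+\varrho)$. Adding \eqref{mean} and dividing by $d$,
\begin{equation}\label{unif}
|CV(b)-\ell(b)^2|\le O_p(1)\{\ell(b)+\rho_T\}\{\delta_T\ell(b)+\rho_T\}\qquad\text{for all }b\in\mathcal L .
\end{equation}

\emph{Part (i).} If $\ell(b)\ge\rho_T$, use \eqref{unif} and $|\hat\ell(b)-\ell(b)|\le|CV(b)-\ell(b)^2|/\ell(b)$. Otherwise \eqref{unif} shows that $\ell(b)$ and $\hat\ell(b)$ are both $O_p(\rho_T)$, uniformly in $b$.

\emph{Part (ii).} By \eqref{unif}, $CV$ is coercive on $\mathcal L$ with probability tending to one. Then $\hat\beta$ exists, and it minimizes $\hat\ell$ over $\mathcal B$. Apply (i) at $\hat\beta$ and at a minimizer of $\ell$. Both $\ell(\hat\beta)$ and $\hat\ell(\hat\beta)$ then equal $\{1+O_p(\delta_T)\}\ell^*+O_p(\rho_T)$, which gives the two expansions. Also $\ell(\hat\beta)\le\{1+O_p(\delta_T)\}\hat\ell(\hat\beta)+O_p(\rho_T)$, and replacing $M$ by $\hat M$ changes a norm by a factor $1+O_p(\delta_T)$. The coverage statements follow from \eqref{est}.

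\emph{Part (iii).} Given the earlier data, $X_{t_0}^\top\{\hat\beta-\beta(\tau)\}$ has second moment $d\,\ell(\hat\beta)^2$. Chebyshev's inequality and (ii) give the coverage. In the Gaussian case its conditional law is $N(0,d\,\ell(\hat\beta)^2)$, and (i) gives $\hat\ell(\hat\beta)/\ell(\hat\beta)\to^p1$. \qed

\medskip
The next two proofs use two consequences of \eqref{thr}. First, $d\to\infty$, so $m=o(Th)$ whenever $h\asymp T^{-1/(2s'+1)}$. Second, every such $h$ is within a factor $1+o(1)$ of a point of $\mathcal H$. If $s'=s$, this holds because $J\to\infty$. If $s'>s$, it holds because $J\ge\log^2T$ for large $T$.

\medskip
\noindent\textbf{Proof of Theorem \ref{t:clt}.}

The interval contains at most $C\sqrt J\le C\min(d^{1/4},\log T)$ grid points. For each, put $n=Th\asymp T^{4/5}$, $u_t=(t_0-t)/n$, $z_t=(1,u_t)^\top$ and $k_t=k(u_t)$. Let $\varphi_t=\beta_t-\beta(\tau)-(t/T-\tau)\beta'(\tau)$, so that $\|\varphi_t\|\le C\sqrt{d/n}$ on $W_h$.

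\emph{Step 1: linearization.} With sums over $W_h$, define
\begin{align*}
\hat\Sigma&=\frac1n\sum k_tz_tz_t^\top\otimes X_tX_t^\top,&
\psi&=\frac1n\sum k_tz_t\otimes(X_t\varepsilon_{t+1}+M\varphi_t),\\
\Sigma&=\frac1n\sum k_tz_tz_t^\top\otimes M,&
\psi'&=\frac1n\sum k_tz_t\otimes(X_tX_t^\top-M)\varphi_t .
\end{align*}
The eigenvalues of $\Sigma$ lie in $[c,C]$. The stacked error $v$ of the solution of \eqref{ls} satisfies $\hat\Sigma v=\psi+\psi'$. Hence
\[
v-\Sigma^{-1}\psi=\Sigma^{-1}\{\psi'-(\hat\Sigma-\Sigma)v\}.
\]
Let $\eta_1=h+\sqrt{d/n}$ and $\eta_2=h+d/\sqrt n$. By Lemma \ref{l:var} and HD.1, for any nonrandom unit vector $a$,
\[
E\|\psi\|^2\le C\frac dn,\quad E\|\psi'\|^2\le C\eta_1^2\frac dn,\quad E\|(\hat\Sigma-\Sigma)a\|^2\le C\eta_1^2,\quad E\|\hat\Sigma-\Sigma\|^2\le C\eta_2^2 .
\]
A maximum over the grid multiplies each bound by at most $C\log T$. Since $d\log^2T=o(T^{2/5})$, both $\eta_2\log T$ and $\sqrt d\,\eta_1\log T$ tend to zero. Taking the first block of $v$ gives
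\begin{equation}\label{lin}
\hat\beta_h-\beta(\tau)=B_h+\xi_h+r_h,\qquad \xi_h=M^{-1}\sum w_t(h)X_t\varepsilon_{t+1},
\end{equation}
with $\max_h\|r_h\|=o_p(\sqrt{d/n})$ and $\max_h|a^\top r_h|=o_p(n^{-1/2})$.

\emph{Step 2: the bandwidth.} The weights $w_t(h)$ reproduce affine functions, and $nw_t(h)=K(u_t)+o(1)$ uniformly on $W_h$. Taylor's formula gives the stated expansion of $B_h$. By Lemma \ref{l:quad}(i), a union bound and \eqref{lin},
\[
\max_h|\ell(\hat\beta_h)^2/R(h)-1|\to^p0 .
\]
Since $\rho_T=o(T^{-2/5})$ and the grid becomes dense, Theorem \ref{t:main} shows that $\ell(\hat\beta)^2$, $\hat\ell(\hat\beta)^2$ and $R(\hat h)$ all equal $\{1+o_p(1)\}R(h_{opt})$. As $R(xh_{opt})/R(h_{opt})=(x^4+4/x)/5$, part (i) follows.

\emph{Step 3: replacing $\hat h$ by $h_{opt}$.} Now let $n=Th_{opt}$ and $|h/h_{opt}-1|\le\eta<1/2$. On the dates with $t_0-t\le(1-\eta)n$, the sequence $n\{w_t(h)-w_t(h_{opt})\}$ has supremum and total variation at most $C\eta+o(1)$, by A.4. On the dates with $(1-\eta)n<t_0-t\le(1+\eta)n$, both are at most $C$. Summation by parts and Doob's inequality give
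\[
E\sup_{|h/h_{opt}-1|\le\eta}|a^\top(\xi_h-\xi_{h_{opt}})|^2\le\{C\eta+o(1)\}/n .
\]
Thus $a^\top(\xi_{\hat h}-\xi_{h_{opt}})=o_p(n^{-1/2})$. Summing the bound over coordinates gives $\|\xi_{\hat h}-\xi_{h_{opt}}\|=o_p(\sqrt{d/n})$. Part (ii) follows from \eqref{lin}, Lemma \ref{l:quad}(ii) and the Cram\'er--Wold device.

For (iii), we have shown that $\hat\beta-\beta(\tau)$ is within $o_p(\sqrt{d/n})$ of $\Delta=\frac12\mu_Kh_{opt}^2\beta''(\tau)+\xi_{h_{opt}}$. By (i), $\|\Delta\|_M=\{1+o_p(1)\}\sqrt d\,\hat\ell(\hat\beta)$, and this has exact order $\sqrt{d/n}$. By Lemma \ref{l:quad}(ii), $\|\xi_{h_{opt}}\|_\infty=O_p(d^{2/q}n^{-1/2})$. Hence $\|\Delta\|_\infty=o_p(\|\Delta\|)$. By blocking, $X_{t_0}$ may be treated as independent of the second-stage data. Conditioning on those data and applying the hypothesis gives \eqref{pivot}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:eff}.}

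Write $f,a,b,e$ for $f_{s'},a_{s'},b_{s'},e_{s'}$, and put $\nu=\int f^2$. Integrating the identity $f^2=f\cdot(a-bu)-|f|u^{s'}$ gives $a=e+\nu$. Define
\[
h_*=\{\bar\sigma^2/(eTL'^2)\}^{1/(2s'+1)},\qquad n=Th_* .
\]
Then $L'^2h_*^{2s'}=\bar\sigma^2/(en)$, and
\begin{equation}\label{balance}
L'^2h_*^{2s'}e^2+\bar\sigma^2\nu/n=a\bar\sigma^2/n=r_T(s',L')^2 .
\end{equation}
By Theorem \ref{t:main}(ii), it suffices to show that $\ell^{*2}\le\{1+o_p(1)\}a\bar\sigma^2/n$.

Put $u_t=(t_0-t)/n$, $z_t=(1,u_t)^\top$ and $Y_t=\beta_t+M^{-1}X_t\varepsilon_{t+1}$. Let $\varphi_t$ be the remainder in condition $\mathrm S(s',L')$ at $t/T$.

\emph{Step 1: one rolling fit.} Take a nonrandom $h\in\mathcal H$ with $h\asymp h_*$. On $W_h$ we have $\|\varphi_t\|\le C\sqrt{d/n}=o(1)$. Rescale the slope in \eqref{ls} so that the regressors are $z_t\otimes X_t$; this does not change $\mathcal L$. Let $\hat\theta$ be the stacked rolling fit, and let $\theta$ stack the coefficients of the affine function $\beta_t-\varphi_t$. Then
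\[
\Big(\frac1n\sum z_tz_t^\top\otimes\chi_tX_tX_t^\top\Big)(\hat\theta-\theta)=\frac1n\sum z_t\otimes\chi_tX_t(\varepsilon_{t+1}+X_t^\top\varphi_t).
\]
By Lemma \ref{l:gram}, the matrix on the left is $\Gamma\otimes M+o_p(1)$, where $\Gamma=n^{-1}\sum z_tz_t^\top$ has eigenvalues in $[c,C]$.

On the right, $(1-\chi_t)X_t\varepsilon_{t+1}$ is a martingale difference. By H\"older's inequality its mean squared norm is at most $Cd\,P(\chi_t=0)^{1-4/q}=o(d)$. By Lemmas \ref{l:var} and \ref{l:gram}, replacing $\chi_tX_tX_t^\top\varphi_t$ with $M\varphi_t$ changes the right side by $O_p\{(\delta_T+\sqrt{d/n})\sqrt{d/n}\}$. So the right side is within $o_p(\sqrt{d/n})$ of $n^{-1}\sum z_t\otimes(X_t\varepsilon_{t+1}+M\varphi_t)$, whose norm is $O_p(\sqrt{d/n})$. It follows that
\begin{equation}\label{roll}
\Big\|(\Gamma\otimes I)\hat\theta-\frac1n\sum_{W_h}z_t\otimes Y_t\Big\|=o_p(\sqrt{d/n}).
\end{equation}
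Both blocks of $(\Gamma\otimes I)\hat\theta$ belong to $\mathcal L$.

\emph{Step 2: assembling a kernel.} Let $F$ be a compactly supported function on $[0,\infty)$ with finitely many affine pieces, with $\int F=1$ and, if $s'>1$, $\int uF=0$. Move each positive knot to the nearest point of $\mathcal H/h_*$, and delete the part with $u\le5m/n$. Both changes affect sets of length $o(1)$. Then add, on the longest window, an affine function with $o(1)$ coefficients, chosen so that the resulting weights $w_t=F_T(u_t)/n$ satisfy $\sum w_t=1$ and, if $s'>1$, $\sum w_tu_t=0$.

The function $F_T$ is a linear combination, with bounded coefficients, of $1$ and $u$ restricted to a fixed number of windows. By \eqref{roll}, some element of $\mathcal L$ is within $o_p(\sqrt{d/n})$ of
\[
\sum w_tY_t=\beta(\tau)+\sum w_t\varphi_t+M^{-1}\sum w_tX_t\varepsilon_{t+1}.
\]
Bound the middle term by condition $\mathrm S(s',L')$ and apply Lemma \ref{l:quad}(i):
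\[
\ell^{*2}\le L'^2h_*^{2s'}\Big(\int u^{s'}|F|\Big)^2+\frac{\bar\sigma^2}n\int F^2+o_p(1/n).
\]
Such functions $F$ approximate $f$ uniformly on a common compact support. The result follows from \eqref{balance}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:low}.}

In the submodel, $M=I$ and $\bar\sigma=1$.

\emph{Part (i).} Use the notation $f,a,b,e,\nu,h_*,n,u_t$ of the previous proof, with $(s,L)$ in place of $(s',L')$. Put $\theta=1-\eta/2$, draw $Z\sim N(0,I_d)$, and set
\[
\beta(u)=\mathbf 1+\theta Lh_*^s\,f\{(\tau-u)_+/h_*\}\,Z .
\]
With probability tending to one, $\theta\|Z\|\le\sqrt d$. On that event the model lies in $\mathcal G(s,L)$ for large $T$. Indeed, $f(0)=a$ and $|f(u)-a+bu|\le u^s$ give \eqref{smooth}. Also $h_*^{s-1}$ times the Lipschitz constant of $f$ is eventually at most one.

The posterior law of $Z$ is Gaussian with precision matrix
\[
I+\frac{\theta^2}{en}\sum_{t<t_0}f(u_t)^2X_tX_t^\top .
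\]
Since the $X_t$ are standard Gaussian and $d=o(n)$, this matrix is within $o_p(1)$ of $(1+\theta^2\nu/e)I\preceq(a/e)I$ in operator norm. The posterior covariance of $\beta(\tau)$ is therefore at least
\[
\{1-o_p(1)\}\,\frac{\theta^2a^2}{en}\cdot\frac ea\,I=\{1-o_p(1)\}\,\theta^2r_T(s,L)^2I .
\]
By Anderson's inequality, the posterior mass of a ball is largest when it is centered at the posterior mean. By the law of large numbers for a $\chi^2_d$ variable, every ball of radius $(1-\eta)\sqrt d\,r_T(s,L)$ then has posterior mass $o_p(1)$, uniformly in its center. Averaging over the data proves (i).

\emph{Part (ii).} Let $\phi$ be smooth, even and supported on $[-1,1]$, with $\phi(0)>0$ and $|\phi|,|\phi'|,|\phi''|\le1$. For a small $\zeta>0$, put $g=\{\zeta/(L^2T\sqrt d)\}^{1/(2s+1)}$. For $Z\in\{-1,1\}^d$, set
\[
\beta(u)=\mathbf 1+Lg^s\phi\{(\tau-u)/g\}\,Z .
\]
Since $|\phi(x)-\phi(0)|\le\min(|x|,x^2)\le|x|^s$, these models lie in $\mathcal G(s,L)$ for large $T$.

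Write $a_t=Lg^s\phi\{(\tau-t/T)/g\}$, and let $\Lambda_Z$ be the likelihood ratio with respect to $P_0$. For centered jointly Gaussian $(A,B)$ with common variance $v$ and covariance $x$, where $v$ is small,
\[
Ee^{AB}=\{(1-x)^2-v^2\}^{-1/2}\le\exp(x+Cv^2).
\]
Here $Tg\ge cT^{7/12}$, so $da_t^2\le\zeta\sqrt d/(Tg)\to0$. Integrating first over the errors and then over the forecasts gives
\[
E_0(\Lambda_Z\Lambda_{Z'})=\prod_{t<t_0}E\exp\{a_t^2(Z^\top X_t)(Z'^\top X_t)\}\le\exp\Big(Z^\top Z'\sum_{t<t_0}a_t^2+Cd^2\sum_{t<t_0}a_t^4\Big).
\]
At most $Tg$ terms are nonzero, so $\sum a_t^2\le\zeta/\sqrt d$ and $d^2\sum a_t^4\le\zeta^2d/(Tg)\to0$. Average over independent uniform $Z$ and $Z'$. The $\chi^2$ divergence of the uniform mixture from $P_0$ is at most $e^{\zeta^2/2}-1+o(1)$. Choose $\zeta$, depending only on $\alpha$, so that the total variation distance is at most $\alpha$ for large $T$.

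Every alternative has $d^{-1/2}\|\beta(\tau)-\mathbf 1\|=2r$, where
\[
r=\tfrac12\phi(0)Lg^s=\tfrac12\phi(0)\zeta^{s/(2s+1)}L^{1/(2s+1)}\rho_T .
\]
The event $\mathcal A=\{d^{-1/2}\|\check\beta-\mathbf 1\|\le\check r<r\}$ implies a failure of coverage under every alternative. Its probability under the mixture is thus at most $\alpha+o(1)$, and so $P_0(\mathcal A)\le2\alpha+o(1)$. Coverage under $P_0$ now gives $P_0(\check r<r)\le3\alpha+o(1)$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}

For sufficiency, apply Theorems \ref{t:main} and \ref{t:eff} to the second stage run on all $d$ forecasts, noting that $\mathcal G(s',L)\subseteq\mathcal G(s,L)$. For necessity, property (a) lets us apply Theorem \ref{t:low}(ii) with $\alpha$ arbitrarily small and then $L$ arbitrarily large. Hence $\check r/\rho_T\to\infty$ in $P_0$-probability. Since $P_0\in\mathcal G(s',L)$, property (b) forces $\rho_T=o(T^{-s'/(2s'+1)})$, which is \eqref{thr}. \qed

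\end{document}
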